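# Chasing Convex Functions with Advice: A Classification of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex function chasing with untrusted advice in an arbitrary normed space. An algorithm must pay at most $1+\varepsilon$ times the cost of the advice and at most $K$ times the cost of a safe baseline. General methods for metrical task systems give $K=2^{O(1/\varepsilon)}$, and we determine the norms for which convexity improves on this. The optimal $K$ is polynomial in $1/\varepsilon$ if and only if the Bregman divergence of the norm is symmetric up to a constant factor on the unit sphere. In finite dimension, it is $2^{\Theta(1/\varepsilon)}$ if and only if the sphere contains a segment with a corner at each end. All other finite-dimensional norms lie strictly in between, and every rate $\exp(\Theta(\varepsilon^{-\alpha}))$ with $0<\alpha<1$ occurs.

## 1 Introduction

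Convex function chasing, also called smoothed online convex optimization, models sequential decisions that are costly to change. A policy learned from past data often performs well on such problems, but it can fail badly under distribution shift. A competitive algorithm is safe, but tends to be conservative. One would like to keep almost all of the performance of the first while inheriting a guarantee from the second. In this paper, we ask how the price of doing so depends on the norm that measures movement.

Let $X\neq\{0\}$ be a real normed space. In round $t$, an online algorithm receives a convex function $f_t:X\to[0,\infty)$ and two suggestions, the *advice* $a_t$ and the *baseline* $b_t$. It then chooses $x_t$. All sequences start at the origin, the horizon $T$ is unknown, and

$$
\operatorname{cost}(x)=\sum_{t=1}^T\big[f_t(x_t)+\|x_t-x_{t-1}\|\big].
$$

Write $A_t$ and $B_t$ for the costs of the advice and the baseline in the first $t$ rounds. Let $K_X(\varepsilon)$ be the infimum of the numbers $K$ for which some online algorithm guarantees

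$$
\operatorname{cost}(x)\le\min\{(1+\varepsilon)A_T,\;KB_T\}\tag{1.1}
$$

on every input. The two requirements are called *consistency* and *robustness*.

One may also replace $B_T$ by the offline optimum. Call the resulting ratio $R_X(\varepsilon)$. Every $d$-dimensional normed space admits a $(d+1)$-competitive algorithm (Sellke, 2020, Theorem 1.1), which can serve as the baseline. Hence

$$
K_X(\varepsilon)\le R_X(\varepsilon)\le(d+1)K_X(\varepsilon),
$$

and in finite dimension the two ratios depend on $\varepsilon$ in the same way.

Christianson, Shen and Wierman (2023) proved the bound $2^{O(1/\varepsilon)}$ for all metrical task systems and showed that it is optimal in that generality. Their result leaves open whether convexity removes the exponential price. We show that the answer depends on the norm and give exact criteria for it.

**Main contributions.**

- (Methodology) We give a deterministic rule that satisfies (1.1) in every normed space. It only evaluates norms and hitting costs. Its robustness is polynomial in $1/\varepsilon$ whenever that of any algorithm is.
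- (Theory) We bound $K_X(\varepsilon)$ from both sides by one geometric modulus. We characterize the normed spaces with polynomial robustness, and the finite-dimensional ones where $2^{\Theta(1/\varepsilon)}$ is unavoidable. We also find an intermediate regime. For instance, $\|\cdot\|_2+\|\cdot\|_1$ on $\mathbb R^3$ has $K_X(\varepsilon)=\exp(\Theta(\varepsilon^{-1/2}))$.

**Related work.** The chasing problem goes back to Friedman and Linial (1993). Competitive ratios linear in the dimension were obtained by Argue et al. (2021) and Sellke (2020), and Christianson (2026) gave a linear lower bound in every norm. Consistency and robustness were introduced by Lykouris and Vassilvitskii (2018). Antoniadis et al. (2020) combined advice with a baseline in metrical task systems, losing a factor of $9$ against each.

The closest work is that of Christianson, Handina and Wierman (2022), who treated general normed spaces. They obtained robustness $O(\varepsilon^{-2})$ with consistency $\mu(X)+\varepsilon$, where $\mu(X)\in[\sqrt2,3]$ is the rectangular constant. For consistency $1+\varepsilon$ they assumed a bound on the distance between the two suggestions. On the real line, Rutten et al. (2023) obtained robustness $O(\varepsilon^{-2})$ and a lower bound of $1/(2\varepsilon)$, with consistency measured on optimal advice. For consistency $1+\varepsilon$ on unbounded domains of dimension at least two, the best published bound we know of is the exponential one above.

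Approximate symmetry of Bregman divergences has been studied for other purposes. See the symmetry coefficient of Bauschke, Bolte and Teboulle (2017), the $L_p$ estimates of Kindermann (2019), and the related quasisymmetric convexity of Benoist (2003).

**Outline.** Section 2 compares two simple norms. Section 3 describes the algorithm, Section 4 states the results, and Section 5 lists remaining questions. The proofs are in the appendices.

**Notation.** Throughout, $0<\varepsilon\le1/20$ and logarithms are natural. The symbols $C$, $\lesssim$ and $\asymp$ involve universal constants unless stated otherwise. A linear functional $\varphi$ *norms* $z\ne0$ if $\|\varphi\|=1$ and $\varphi(z)=\|z\|$. A *norming pair* $(u,u^*)$ is a unit vector together with a functional that norms it. We write $X^2$ for $X\times X$ with the norm $(\|x\|^2+\|y\|^2)^{1/2}$.

## 2 Warm-up: two planes

This section is motivational. Only formula (2.1) is used in the proofs.

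### 2.1 Problem setup

Let the baseline rest at the origin while the advice $z$ moves with unit velocity $v$. Put $D=\|z\|$ and $u=z/D$. Wherever $D$ is differentiable, $\dot D=u^*(v)$ for every $u^*$ that norms $u$.

The algorithm sits at $\lambda z$ with $\lambda\in[0,1]$. The next request might force it onto the advice, so consistency requires control of its cost plus the *gap* $(1-\lambda)D$. Robustness requires that $\lambda$ decrease. If $\dot\lambda=-\nu/D$, the algorithm has velocity $\lambda v-\nu u$, and cost plus gap grows at the rate

$$
E(\lambda,\nu)=\|\lambda v-\nu u\|+\nu+(1-\lambda)u^*(v).\tag{2.1}
$$

The advice pays at rate $1$. We therefore seek a large speed $\nu$ with $E\le1+O(\varepsilon)$.

### 2.2 The price of retreating

In the Euclidean plane, take $\nu=\lambda(1-\lambda)$ and set $y=(1-\lambda)(1-\langle u,v\rangle)$. Then

$$
E=1+\sqrt{\lambda^4+2\lambda^2y}-(\lambda^2+y)\le1 .
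$$

So $\lambda$ may follow a logistic curve in $\log D$. It falls from $1-\varepsilon$ to $\varepsilon$ within $O(\log(1/\varepsilon))$ doublings of $D$.

In the $\ell_1$ plane, take $u=(1/2,1/2)$ and let $v$ alternate between the coordinate vectors. Then $E=1+\nu$ for $\nu\le2\lambda$. Now $\lambda$ can fall by only $O(\varepsilon)$ per doubling, and the algorithm is dragged exponentially far.

For a smooth norm and small $\nu$,

$$
E\approx1-(1-\lambda)\,[1-u^*(v)]+\nu\,[1-v^*(u)] .
$$

The two brackets are the Bregman divergences of the norm between $u$ and $v$, in opposite orders. The first measures what the algorithm saves by lagging behind the advice. The second is the price of retreating further. Our analysis is built on their ratio.

## 3 Methodology

Set $\eta=\varepsilon/7$, $L=\log(1/\eta)$ and $D_t=\|a_t-b_t\|$. For $\delta\in[0,1]$, define

$$
x_t(\delta)=(1-\delta)a_t+\delta b_t,\qquad c_t(\delta)=\|x_t(\delta)-x_{t-1}\|+(1-\delta)f_t(a_t).
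$$

By convexity, playing $x_t(\delta)$ costs at most $c_t(\delta)+\delta f_t(b_t)$.

> **Algorithm 1.** Start with $\delta_0=0$. In round $t$, compute the cap
> $$\bar\delta_t=\min\Big\{1,\ \frac{\eta}{L}\Big(\frac{A_t}{B_t}-1\Big)_+\Big\},\tag{3.1}$$
> with $\bar\delta_t=1$ if $B_t=0$. Let $\delta_t$ be the largest $\delta\in[0,\bar\delta_t]$ such that
> $$c_t(\delta)+\delta D_t-\delta_{t-1}D_{t-1}\le(1+3\eta)(A_t-A_{t-1})+2\bar\delta_t\|b_t-b_{t-1}\|.\tag{3.2}$$
> Play $x_t=x_t(\delta_t)$.

The rule shifts the advice toward the baseline as far as consistency allows. Whenever $A_t\le B_t$, it follows the advice exactly. The cap is a graded version of the test by which the algorithm of Christianson, Handina and Wierman (2022) returns to the advice.

The left side of (3.2) is convex in $\delta$, so each round is a one-dimensional convex problem. Lemma A.1 shows that it is feasible. The guarantees also hold when $f_t$ takes the value $+\infty$, as in convex body chasing, provided both suggestions have finite cost.

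## 4 Theoretical analysis

### 4.1 The asymmetry modulus

**Definition 4.1 (Asymmetry).** For $s>0$, let

$$
\Gamma_X(s)=\max\Big\{1,\ \sup\frac{1-u^*(v)}{1-v^*(u)+s}\Big\},
$$

where the supremum is over all norming pairs $(u,u^*)$ and $(v,v^*)$. Put

$$
\gamma(X)=\sup_{s>0}\Gamma_X(s),\qquad I_X(\varepsilon)=\int_\varepsilon^1\Gamma_X(s)\,\frac{ds}{s}.
$$

We call $X$ *quasi-symmetric* if $\gamma(X)<\infty$. Equivalently, $1-u^*(v)\le\gamma\,[1-v^*(u)]$ for some constant $\gamma$ and all norming pairs.

By definition, $\Gamma_X(s)$ is nonincreasing and $s\Gamma_X(s)$ is nondecreasing. In particular, $\Gamma_X$ is continuous. Also $\Gamma_X(s)\le\max\{1,2/s\}$, which gives $\log(1/\varepsilon)\le I_X(\varepsilon)\le2/\varepsilon$.

**Lemma 4.2 (Stability).** If $Y$ is a subspace of $X$, then $\Gamma_Y\le\Gamma_X$. We have $\Gamma_{X^2}=\Gamma_X$, and $\Gamma_{X^*}=\Gamma_X$ if $\dim X<\infty$.

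The proof is in Appendix D.

### 4.2 Upper and lower bounds

**Theorem 4.3 (Consistency and robustness).** In every normed space, Algorithm 1 satisfies (1.1) with $\log K\le C\,I_X(\varepsilon)$. If $\gamma=\gamma(X)<\infty$, it also satisfies (1.1) with

$$
K\le C\,(7\gamma/\varepsilon)^{\gamma}\log^2(1/\varepsilon).
$$

**Theorem 4.4 (Lower bound).** In every normed space, $K_X(\varepsilon)\ge1/(4\varepsilon)$. Moreover, for all $s\in[6\varepsilon,1]$,

$$
K_X(\varepsilon)\ge\frac14\Big(\frac{s}{6\varepsilon}\Big)^{\sqrt{\Gamma_X(s)}/15},\qquad
K_{X^2}(\varepsilon)\ge\frac14\Big(\frac{s}{6\varepsilon}\Big)^{\Gamma_X(s)/25}.
$$

These bounds also hold for randomized algorithms that satisfy (1.1) in expectation.

The theorems are proved in Appendices A and B. Together they give the following estimates.

**Corollary 4.5.** For every normed space $X$,

$$
\sqrt{\Gamma_X(\varepsilon)}\lesssim\log K_X(\varepsilon)\lesssim\Gamma_X(\varepsilon)\log\frac1\varepsilon,
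\qquad
\frac{I_X(\varepsilon)}{\log\log(1/\varepsilon)}\lesssim\log K_{X^2}(\varepsilon)\lesssim I_X(\varepsilon).
$$

The spaces $X$ and $X^2$ have the same modulus. So for every modulus that occurs, the bound on $\log K$ in Theorem 4.3 is attained up to a factor of order $\log\log(1/\varepsilon)$.

### 4.3 Classification

**Definition 4.6 (Sharp edge).** The space $X$ has a *sharp edge* if there are norming pairs $(u,u^*)$ and $(v,v^*)$ with

$$
\|u+v\|=2,\qquad u^*(v)<1,\qquad v^*(u)<1 .
$$

Geometrically, the unit circle in the plane spanned by $u$ and $v$ contains the segment $[u,v]$ and has a corner at each end of it.

**Theorem 4.7 (Classification).** Let $\varepsilon\to0$, with constants depending on $X$.

1. If $X$ is quasi-symmetric, then $K_X(\varepsilon)=\varepsilon^{-\Theta(1)}$. Otherwise $\log K_X(\varepsilon)/\log(1/\varepsilon)\to\infty$.
2. Suppose that $\dim X<\infty$. If $X$ has a sharp edge, then $K_X(\varepsilon)=2^{\Theta(1/\varepsilon)}$. Otherwise $K_X(\varepsilon)=2^{o(1/\varepsilon)}$.

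The proof is in Appendix C. The last assertion uses a second algorithm, which saves part of its allowance for moments when retreating is cheap.

### 4.4 Examples

The following claims are verified in Appendix D.

**Example 4.8 (Polynomial rates).** Inner product spaces have $\gamma=1$, so $K_X(\varepsilon)$ is $1/\varepsilon$ up to logarithmic factors. For $1<p<\infty$, the spaces $L_p$ and the real matrices with the Schatten $p$-norm are quasi-symmetric, with a constant depending only on $p$. By Lemma 4.2, polynomial robustness passes to subspaces, and in finite dimension also to duals and quotients.

**Example 4.9 (Intermediate rates).** Fix $d\ge3$, $1<p<\infty$ and $\theta>0$. For the norm $\|\cdot\|_p+\theta\|\cdot\|_1$ on $\mathbb R^d$,

$$
\log K_X(\varepsilon)\asymp\varepsilon^{-(1-1/p)},
$$

with constants depending on $d,p,\theta$. Thus every stretched exponential rate occurs. These norms are strictly convex, and for $p=2$ they can be arbitrarily close to the Euclidean norm.

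**Example 4.10 (Smoothness is not enough).** A planar norm whose unit circle is $x_1=1-e^{-1/x_2^2}$ near $(1,0)$ is not quasi-symmetric. Its robustness is superpolynomial even if the circle is smooth and strictly convex.

**Example 4.11 (Exponential rates).** A space containing the $\ell_1$ plane isometrically has a sharp edge. This covers $\ell_1^d$ and $\ell_\infty^d$, and the nuclear and spectral norms on $d\times d$ matrices, for all $d\ge2$.

## 5 Discussions

We have characterized when convexity makes the price of near-perfect consistency polynomial and, in finite dimension, when it gives any improvement on $2^{\Theta(1/\varepsilon)}$. Two questions remain open. First, our bounds do not give the exact rate for every individual norm. In a quasi-symmetric space, they place the exponent of $1/\varepsilon$ between $\max\{1,\sqrt{\gamma}/15\}$ and $\gamma$. Second, the sharp edge criterion is proved by compactness, and we have not established an infinite-dimensional version.

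## Appendix A. Analysis of Algorithm 1

We drop the subscript $X$. The symbols $\lambda$ and $\delta$ always satisfy $\lambda+\delta=1$. By the triangle inequality, $E(\lambda,\nu)$ is nondecreasing and $2$-Lipschitz in $\nu$, and $E(\lambda,0)\le1$.

### A.1 Consistency

**Lemma A.1.** The value $\delta^\circ=\min\{\delta_{t-1},\bar\delta_t\}$ satisfies (3.2). Hence Algorithm 1 is well defined. Its cost is at most $(1+\varepsilon)A_T$.

*Proof.* Let $\ell_a=\|a_t-a_{t-1}\|$ and $\ell_b=\|b_t-b_{t-1}\|$. Then

$$
\|x_t(\delta^\circ)-x_{t-1}\|\le(\delta_{t-1}-\delta^\circ)D_{t-1}+(1-\delta^\circ)\ell_a+\delta^\circ\ell_b
$$

and $\delta^\circ D_t\le\delta^\circ(D_{t-1}+\ell_a+\ell_b)$. Adding these gives (3.2).

Now sum (3.2) over the rounds and add the terms $\delta_tf_t(b_t)$:

$$
\operatorname{cost}(x)\le(1+3\eta)A_T+2\sum_t\bar\delta_t(B_t-B_{t-1}).
$$

For $y\in(B_{t-1},B_t]$, (3.1) gives $\bar\delta_t\le\min\{1,\eta A_T/(Ly)\}\,\mathbf 1\{y\le A_T\}$. Integrating over $y$ bounds the last sum by

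$$
\frac{\eta A_T}{L}\Big(1+\log\frac L\eta\Big)\le2\eta A_T .
$$

The total is at most $(1+7\eta)A_T$. ∎

### A.2 From speeds to robustness

We compare each round with a *virtual round*. Starting from $(a,b)=(a_{t-1},b_{t-1})$, it moves the point $x=\lambda a+\delta b$ in three stages.

1. The point $b$ jumps to $b_t$, with $\lambda$ fixed.
2. The point $a$ travels straight to $a_t$ at unit speed.
3. Both points rest for $f_t(a_t)$ units of time.

The weight $\lambda$ may decrease in stages 2 and 3. The *virtual cost* is the length of the path of $x$ plus the integral of $\lambda$ over stage 3. It is at least $c_t(\delta)$ for the final value of $\delta$. We write $D=\|a-b\|$, so the gap is $\delta D$.

**Definition A.2.** A continuous function $\nu:[0,1]\to(0,\infty)$ is an *admissible speed* if

$$
\nu(\lambda)\le1-\lambda+\eta\qquad\text{and}\qquad E(\lambda,\nu(\lambda))\le1+3\eta
$$

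for all $\lambda\in[0,1]$, all norming pairs $(u,u^*)$ and all unit vectors $v$.

**Proposition A.3.** For every admissible speed, Algorithm 1 has cost at most $7LMB_T$, where

$$
M=2\int_0^1\exp\Big(\int_\lambda^1\frac{dy}{\nu(y)}\Big)\,d\lambda .
$$

*Proof.* **Step 1: a potential.** Let $W$ solve $W'=W/\nu+2$ with $W(0)=0$. Then $W(1)=M$ and $W(\lambda)\ge2\lambda$. The function $U(\lambda)=W(\lambda)-\lambda$ satisfies

$$
U(0)=0,\qquad U'\ge1,\qquad \nu U'=U+\lambda+\nu .
$$

Since $\nu\le1-\lambda+\eta$, the product $W(\lambda)(1-\lambda+\eta)$ is nondecreasing. It is therefore at most $\eta M$. Taking $\lambda=1/2$ gives $1\le2\eta M$. Consequently,

$$
(U(\lambda)+2)(\delta+\eta)\le\eta M+2(1+\eta)\le6\eta M.\tag{A.1}
$$

Define $\Phi=D\,U(\lambda)$ and $\Phi_t=D_tU(1-\delta_t)$.

**Step 2: one virtual round.** Start from $\delta_{t-1}$. Let $\dot\lambda=-\nu(\lambda)/D$ in stage 2 and $\dot\lambda=-\nu(\lambda)/(2D)$ in stage 3, and keep $\lambda=0$ once it gets there. These equations are solved by separating variables.

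If $D=0$ at the start of stage 2 or 3, set $\lambda=0$. This changes neither $x$, the gap, nor $\Phi$. If $D$ tends to zero during stage 2, the time integral of $1/D$ diverges, so $\lambda$ reaches zero first.

In stage 1, virtual cost plus gap grows by at most $2\delta_{t-1}\ell_b$. Virtual cost plus $\Phi$ grows by at most $(1+U(1))\ell_b=M\ell_b$.

In stage 2, while $\lambda>0$, the first sum grows at the rate $E\le1+3\eta$ almost everywhere. The second grows at a rate at most

$$
(\lambda+\nu)+U-\nu U'=0 .
$$

In stage 3, while $\lambda>0$, the two rates are $\nu+\lambda\le1+\eta$ and

$$
\nu/2+\lambda-\nu U'/2=\lambda-W/2\le0 .
$$

When $\lambda=0$, the two rates are at most $1$ and $0$ in both stages. Stages 2 and 3 together last $A_t-A_{t-1}$. Hence the final value $\delta^\dagger\in[\delta_{t-1},1]$ satisfies

$$
c_t(\delta^\dagger)+\delta^\dagger D_t-\delta_{t-1}D_{t-1}\le(1+3\eta)(A_t-A_{t-1})+2\delta_{t-1}\ell_b,\tag{A.2}
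$$

$$
c_t(\delta^\dagger)+D_tU(1-\delta^\dagger)-\Phi_{t-1}\le M\ell_b.\tag{A.3}
$$

**Step 3: comparison with the algorithm.** Call round $t$ *capped* if $\delta_t=\bar\delta_t<1$, and consider a round that is not capped. Lemma A.1 forces $\delta_{t-1}\le\bar\delta_t$. So both $\delta_{t-1}$ and, by (A.2), $\delta^\dagger$ satisfy (3.2).

If $\delta^\dagger>\bar\delta_t$, then $\bar\delta_t$ would satisfy (3.2) by convexity, and the round would be capped. Thus $\delta^\dagger\le\bar\delta_t$, which implies $\delta_t\ge\delta^\dagger$. Because $U'\ge1$, the map $\delta\mapsto c_t(\delta)+D_tU(1-\delta)$ is nonincreasing. By (A.3), the cost of the round is at most

$$
\Phi_{t-1}-\Phi_t+M(B_t-B_{t-1}).
$$

**Step 4: summation.** If no round is capped, the total cost is at most $MB_T$. Otherwise let $k$ be the last capped round. From (3.1) and $L\ge2$,

$$
D_k\le A_k+B_k\le(2+L\delta_k/\eta)B_k\le\frac L\eta(\delta_k+\eta)B_k .
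$$

The first $k$ rounds cost at most $2A_k$ by Lemma A.1. Step 3 and (A.1) now give

$$
\operatorname{cost}(x)\le(A_k+B_k)\big(2+U(1-\delta_k)\big)+MB_T\le(6L+1)MB_T.\qquad∎
$$

### A.3 Admissible speeds

**Lemma A.4.** Let $0<\lambda<1$, $1<m\le1/\lambda$ and $s=\eta/(\lambda(m-1))$. Then $E(\lambda,\nu)\le1+3\eta$ whenever

$$
0\le\nu\le\eta+\lambda\big(1-m^{-1/\Gamma(s)}\big).
$$

*Proof.* For $\mu\in[0,1)$, put $n(\mu)=\|v-\mu u\|\ge1-\mu$ and

$$
w(\mu)=n(\mu)-u^*(v-\mu u)\ge0 .
$$

The function $w$ is Lipschitz. Where it is differentiable, $w'=1-\varphi(u)$ for any $\varphi$ that norms $v-\mu u$. Apply Definition 4.1 to the pairs $((v-\mu u)/n,\varphi)$ and $(u,u^*)$:

$$
w'\le\Gamma(s)\Big(\frac wn+s\Big)\le\Gamma(s)\,\frac{w+s}{1-\mu}.
$$

Integrating gives $w(\mu)+s\le(w(0)+s)(1-\mu)^{-\Gamma(s)}$. At $\mu=1-m^{-1/\Gamma(s)}$, we obtain

$$
\lambda w(\mu)\le\lambda m\,w(0)+\lambda(m-1)s\le w(0)+\eta .
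$$

Hence $E(\lambda,\lambda\mu)=1+\lambda w(\mu)-w(0)\le1+\eta$. The claim follows because $E$ is nondecreasing and $2$-Lipschitz in $\nu$. ∎

### A.4 Proof of Theorem 4.3

Consistency is Lemma A.1. For robustness we apply Proposition A.3 to two speeds. Both equal $\eta$ at $\lambda\in\{0,1\}$, where $E\le1+2\eta$. We use the inequality $1-y^{1/g}\ge(1-y)/g$ for $y\in[0,1]$ and $g\ge1$.

For the first bound, let $k=\min\{\lambda,1-\lambda\}$ and

$$
\nu(\lambda)=\eta+\frac{k}{2\Gamma(\eta/k)} .
$$

With $m=\min\{2,1/\lambda\}$ we have $\lambda(m-1)=k$ and $\lambda(1-1/m)\ge k/2$. So $\nu$ is admissible by Lemma A.4. Moreover,

$$
\int_0^1\frac{d\lambda}{\nu}\le2+4\int_\eta^{1/2}\Gamma(\eta/k)\frac{dk}{k}=2+4I(2\eta).
$$

Since $\Gamma(2\eta)\le7\Gamma(2\varepsilon)$ and $I(\varepsilon)\ge\Gamma(2\varepsilon)\log2$, we have $I(2\eta)\lesssim I(\varepsilon)$. Together with $I(\varepsilon)\ge\log(1/\varepsilon)$, this gives $\log(7LM)\lesssim I(\varepsilon)$.

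For the second bound, let $\nu(\lambda)=\eta+\lambda(1-\lambda^{1/\gamma})$. It is admissible by Lemma A.4 with $m=1/\lambda$. The function $V(\lambda)=\lambda/(1-\lambda^{1/\gamma})^\gamma$ satisfies

$$
(\log V)'=\frac{1}{\lambda(1-\lambda^{1/\gamma})}\ge\frac1\nu,\qquad V(\lambda)\ge\lambda,\qquad V(1-\eta)\le(\gamma/\eta)^\gamma .
$$

Each of $[0,\eta]$ and $[1-\eta,1]$ contributes at most $1$ to the integral of $1/\nu$. Therefore

$$
\exp\Big(\int_\lambda^1\frac{dy}{\nu(y)}\Big)\le\frac{e^2(\gamma/\eta)^\gamma}{\max\{\lambda,\eta\}},
$$

and $M\le2e^2(1+L)(\gamma/\eta)^\gamma$. ∎

## Appendix B. Lower bounds

### B.1 Requests on segments

Fix an algorithm satisfying (1.1), and keep the baseline at the origin. Each request will consist of a segment $J$ and a nonnegative affine function $h$ on it. We present it to the algorithm as the finite convex function

$$
f(x)=\min_{y\in J}\{h(y)+2\|x-y\|\},
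$$

and replace the algorithm's action by a minimizing $y$. This is the filtering step of Antoniadis et al. (2020). By the triangle inequality, the new sequence pays no more under the functions $h$ than the old one did under the functions $f$. Also $f\le h$ on $J$.

We may therefore assume that the algorithm plays in $J$ and pays $h$. If it is randomized, we replace each action by its mean, which does not increase the expected cost.

Our requests have $J=[0,a_t]$. Write $x_t=(1-\delta_t)a_t$ and define the *slack*

$$
S_t=(1+\varepsilon)A_t-\operatorname{cost}(x_1,\dots,x_t)-\delta_t\|a_t\| .
$$

We always have $S_t\ge0$. Indeed, the next request could be $J=\{a_t\}$ with $h=0$ and the advice unchanged, and consistency must hold for that input.

Let $u$ be a unit vector. Take $a_1=u$ and $h((1-\delta)u)=2\varepsilon\delta$. Then $S_1=\varepsilon(1-2\delta_1)$, so $\delta_1\le1/2$. The algorithm pays at least $1/2$ and the baseline at most $2\varepsilon$. This proves $K_X(\varepsilon)\ge1/(4\varepsilon)$.

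### B.2 Zigzags

**Lemma B.1.** Let $\varphi_1,\varphi_2$ norm $v_1,v_2$, and suppose that $u=v_1+v_2\ne0$ satisfies $\varphi_1(u)=\varphi_2(u)$. Put

$$
\omega=\|v_1\|+\|v_2\|-\|u\|,\qquad\beta=\|u\|-\varphi_1(u).
$$

If $\omega+s\|u\|\le\sigma\beta$ for some $s\ge6\varepsilon$ and $0<\sigma\le1/2$, then

$$
K_X(\varepsilon)\ge\frac14\Big(\frac{s}{6\varepsilon}\Big)^{1/(5\sigma)} .
$$

*Proof.* Rescale so that $\|u\|=1$. Then $\omega\le\beta/2\le1$.

The first request has $a_1=u$ and $h((1-\delta)u)=\delta$, which leaves $S_1+\delta_1=\varepsilon$. All later requests have $h=0$. In cycle $j=0,1,\dots$, the advice makes the two moves

$$
2^ju\ \longrightarrow\ 2^j(u+v_1)\ \longrightarrow\ 2^{j+1}u .
$$

The baseline pays at most $1$ in total.

Suppose the advice moves from $z$ to $z'=z+v$, and let $\varphi$ norm $v$. Primes denote values after the move. The algorithm moves by at least

$$
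\varphi\big((1-\delta')z'-(1-\delta)z\big)=\|v\|-\delta'\varphi(z')+\delta\varphi(z).
$$

With $\Delta_\varphi(z)=\|z\|-\varphi(z)$, it follows that

$$
S'+\delta'\Delta_\varphi(z')\le S+\delta\Delta_\varphi(z)+\varepsilon\|v\|.\tag{B.1}
$$

Since $2-\|v_2\|\le\|u+v_1\|\le1+\|v_1\|$, we have

$$
\Delta_{\varphi_1}(u)=\beta,\quad\Delta_{\varphi_1}(u+v_1)\ge\beta-\omega,\quad\Delta_{\varphi_2}(u+v_1)\le2\beta+\omega,\quad\Delta_{\varphi_2}(2u)=2\beta .
$$

Measure slack in units of $2^j$ and apply (B.1) to the two moves of cycle $j$:

$$
S'+(\beta-\omega)\delta'\le S+\beta\delta+\varepsilon\|v_1\|,\qquad
S''+2\beta\delta''\le S'+(2\beta+\omega)\delta'+\varepsilon\|v_2\| .
$$

Because $S'\ge0$, these combine to

$$
S''+2\beta\delta''\le\frac{2\beta+\omega}{\beta-\omega}\,(S+\beta\delta+2\varepsilon)\le2(1+3\sigma)(S+\beta\delta+2\varepsilon).
$$

Return to the original units, and let $\psi_j$ be the value of $\delta+S/(2^j\beta)$ when the advice is at $2^ju$. Since $1/\beta\le\sigma/s$,

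$$
\psi_0\le2\varepsilon/\beta\le\varepsilon/s,\qquad\psi_{j+1}\le(1+3\sigma)(\psi_j+2\sigma\varepsilon/s).
$$

As $\sigma\le1/2$, this implies $\psi_{j+1}+2\varepsilon/s\le(1+3\sigma)(\psi_j+2\varepsilon/s)$. Hence $\psi_n\le3e^{3\sigma n}\varepsilon/s$.

For $n=\lfloor\log(s/(6\varepsilon))/(3\sigma)\rfloor$ we get $\delta\le\psi_n\le1/2$. The algorithm is then at distance at least $2^{n-1}$ from the origin, so $K\ge2^{n-1}$. The claim follows from $(\log2)/3\ge1/5$. ∎

### B.3 Proof of Theorem 4.4

Take norming pairs $(u,u^*)$ and $(v,v^*)$, and put

$$
P=1-u^*(v),\qquad Q=1-v^*(u),\qquad G=\frac{P}{Q+s}.
$$

The bound $1/(4\varepsilon)$ covers the cases in which the claimed exponent is at most $1$. In the remaining cases we construct a zigzag from these pairs and let $G$ approach $\Gamma_X(s)$.

**The space $X^2$.** Assume $G\ge10$. Take

$$
v_1=\frac{(u,v)}{\sqrt2},\quad v_2=\frac{(v,u)}{\sqrt2},\quad\varphi_1=\frac{(u^*,v^*)}{\sqrt2},\quad\varphi_2=\frac{(v^*,u^*)}{\sqrt2}.
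$$

Both functionals equal $2-(P+Q)/2$ at $v_1+v_2$, and $\|v_1+v_2\|=\|u+v\|\ge2-Q$. Thus $\omega\le Q$ and $\beta\ge(P-Q)/2\ge0.45P$. Since $\omega+2s\le2P/G$, Lemma B.1 applies with $\sigma=5/G$.

**The space $X$.** Assume $G\ge100$. Then $P\ne Q$, so $u$ and $v$ are linearly independent. Let $r=G^{-1/2}\le1/10$ and $z=u+rv$. We have

$$
u^*(z)=1+r-rP\ge1-r,\qquad\|z\|\ge v^*(z)=1+r-Q .
$$

Since $Q\le r^2P$, it follows that

$$
\beta_0:=\|z\|-u^*(z)\ge v^*(z)-u^*(z)\ge r(1-r)P>0 .
$$

Consider the convex function $F(\mu)=\|v-\mu z\|+\mu u^*(z)$, for which $F(0)=1$. For $\mu<0$ we have $F(\mu)\ge1-\mu(v^*(z)-u^*(z))>1$. Also $F(\mu)>1$ for $\mu>1/(1-r)$. So $F$ has a global minimizer $\mu\in[0,1/(1-r)]$. The optimality condition provides a functional $\varphi_2$ that norms $v-\mu z\neq0$ and satisfies $\varphi_2(z)=u^*(z)$.

Take $v_1=u$, $\varphi_1=u^*$ and $v_2=r(v-\mu z)$. Then $v_1+v_2=cz$ with $c=1-r\mu\in[8/9,1]$, and $\beta=c\beta_0$. From $F(\mu)\le1$,

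$$
\omega\le1+r-r\mu u^*(z)-(1-r\mu)\|z\|\le Q+r\mu\beta_0 .
$$

Therefore

$$
\frac{\omega+s\|cz\|}{\beta}\le\frac1c\Big(\frac{(1+r)(Q+s)}{\beta_0}+r\mu\Big)\le\frac{r(2+r)}{c(1-r)}\le3r .
$$

Lemma B.1 applies with $\sigma=3/\sqrt G$. ∎

### B.4 Proof of Corollary 4.5

The upper bounds follow from Theorem 4.3 and Lemma 4.2. For the lower bounds, note that $K\ge5$ gives $\log(4K)\le2\log K$. The first one is Theorem 4.4 at $s=6e\varepsilon$, combined with $\Gamma(\varepsilon)\le6e\,\Gamma(6e\varepsilon)$.

For the second, let $\Lambda=\log(4K_{X^2}(\varepsilon))$. Theorem 4.4 gives $\Gamma(s)\le25\Lambda/\log(s/(6\varepsilon))$ on $[6e\varepsilon,1]$. Consequently $\Gamma(s)\le150e\Lambda$ on $[\varepsilon,6e\varepsilon]$. Integrating against $ds/s$ yields $I(\varepsilon)\lesssim\Lambda\log\log(1/\varepsilon)$. ∎

## Appendix C. Proof of Theorem 4.7

If $\gamma(X)<\infty$, part 1 follows from Theorem 4.3 and $K_X(\varepsilon)\ge1/(4\varepsilon)$. Otherwise $\Gamma(\sqrt\varepsilon)\to\infty$, and we apply Theorem 4.4 with $s=\sqrt\varepsilon$.

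Suppose that $X$ has a sharp edge, and put $P=1-u^*(v)>0$ and $Q=1-v^*(u)>0$. Take $v_1=Pu$ and $v_2=Qv$. The segment $[u,v]$ lies on the unit sphere, so $\|v_1+v_2\|=P+Q$ and $\omega=0$. Both $u^*$ and $v^*$ equal $P+Q-PQ$ at $v_1+v_2$, so $\beta=PQ$. For small $\varepsilon$, Lemma B.1 applies with $s=6e\varepsilon$ and $\sigma=s(P+Q)/(PQ)$. This gives $\log K_X(\varepsilon)=\Omega(1/\varepsilon)$. The matching upper bound follows from $I(\varepsilon)\le2/\varepsilon$.

From now on, $\dim X=d<\infty$ and $X$ has no sharp edge. It remains to show that $\varepsilon\log K_X(\varepsilon)\to0$.

### C.1 A second algorithm

Fix $\rho\in(0,1/2)$ and keep $\eta=\varepsilon/7$. Concatenate the virtual rounds of Section A.2. A clock $\tau$ runs during stages 2 and 3, so it records the cumulative cost of the advice. Write

$$
z=a-b,\qquad D=\|z\|,\qquad u=z/D,\qquad v=\dot z,\qquad w=1-\dot D\ge0 .
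$$

Here $v$ is a unit vector in stage 2 and zero in stage 3. A time in stage 2 with $D>0$ is *cheap* if

$$
\|v-\sqrt\eta\,u\|+\sqrt\eta\le1+\rho\sqrt\eta.\tag{C.1}
$$

In each interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$, mark the cheap times as they occur, until their measure reaches the *quota* $2^j\sqrt\eta/\rho$. Let $\chi$ be the indicator of the marked times.

Start with $\lambda=0$. If $B_t>\eta\tau$ at the beginning of round $t$, slide to the advice and *hold* $\lambda=1$ until the clock reaches $B_t/\eta$. The periods outside these holds are *retreats*. During a retreat, let

$$
\dot\delta=\frac{\nu}{2\tau},\qquad\nu=\frac{\delta w+\eta}{2}+\lambda\sqrt\eta\,\chi,\tag{C.2}
$$

until $\delta=1$, and then keep $\delta=1$. This is a linear equation with bounded measurable coefficients away from $\tau=0$. The algorithm plays the point reached at the end of each virtual round.

In a retreat, the baseline's cumulative cost is at most $\eta\tau$. Hence $D\le(1+\eta)\tau$ and $D\dot\delta\le\nu$.

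**Lemma C.1.** Let $\tau^\sharp\le A_T$ be the supremum of the clock times with $\lambda>0$, or zero if there are none. Then

$$
\operatorname{cost}(x)\le(1+3\eta)\tau^\sharp+2\min\{B_T,\eta A_T\}.
$$

In particular, the cost is at most $(1+\varepsilon)A_T$.

*Proof.* Consider virtual cost plus gap. Sliding to the advice leaves it unchanged. Stage 1 increases it by at most $2\delta\|b_t-b_{t-1}\|$. During a hold it grows at rate $1$.

In stage 2 of a retreat, (C.1) bounds its rate by

$$
E(\lambda,\nu)\le\lambda(1+\rho\sqrt\eta\,\chi)+(\delta w+\eta)+\delta(1-w)\le1+\eta+\rho\sqrt\eta\,\chi .
$$

In stage 3 the rate is at most $2\nu+\lambda=1+\eta$. The quotas ensure that $\rho\sqrt\eta\int_0^\tau\chi\le2\eta\tau$. After $\tau^\sharp$, virtual cost is incurred only in stage 1.

The true cost exceeds the virtual cost by at most $\sum_t\delta_tf_t(b_t)$. These terms and the stage 1 terms can be nonzero only in rounds with $B_t\le\eta A_t$. The baseline pays at most $\min\{B_T,\eta A_T\}$ in all such rounds together. ∎

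### C.2 Progress in every window

**Lemma C.2.** Let $H$ be a nonempty compact convex subset of the unit sphere. There is a compact convex set $H'\subset H$, empty or of smaller dimension, with the following property. If $v\in H$ is normed by a functional that is not identically $1$ on $H$, then $v\in H'$.

*Proof.* If there is no such functional, take $H'=\varnothing$. Otherwise choose one, $\varphi$, for which $H'=H\cap\{\varphi=1\}$ has the largest dimension. Then $\dim H'<\dim H$.

Suppose that $v\in H\setminus H'$ is normed by $\psi$, with $\psi\not\equiv1$ on $H$. Every $u\in H'$ is normed by $\varphi$ and satisfies $\|u+v\|=2$, while $\varphi(v)<1$. As there is no sharp edge, $\psi(u)=1$. So $H\cap\{\psi=1\}$ contains $H'$ and the point $v$, which lies outside the affine hull of $H'$. This contradicts the choice of $\varphi$. ∎

Let $N$ be the least integer with $2^N>(4/\rho)^d$. A *window* is an interval $[2^j,2^{j+N}]$ contained in a retreat.

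**Lemma C.3.** If $\eta$ is small enough in terms of $X$ and $\rho$, then in every window either some quota is reached or $\int w\,d\tau/\tau\ge\sqrt\eta$.

*Proof.* Suppose there are counterexamples, indexed by $n$, with $\eta_n\to0$. Rescale each window to $[1,2^N]$. Then three quantities tend to zero: the measure of the cheap times, the integral of $w_n$, and the total size of the jumps of $z_n$ caused by the baseline. Uniformly on the window,

$$
\tau-1-o(1)\le D_n(\tau)\le\tau+o(1).\tag{C.3}
$$

Let $T_k=(4/\rho)^k$. We construct nonempty compact convex subsets $H_0,\dots,H_d$ of the unit sphere, of strictly decreasing dimension, such that

$$
\operatorname{dist}(v_n(\cdot),H_k)\to0\quad\text{in measure on }[T_k,2^N].\tag{C.4}
$$

This is a contradiction, since $\dim H_0\le d-1$.

*Base case.* Let $h_n$ norm $z_n(2^N)$, and pass to a subsequence with $h_n\to h$. Then

$$
\int_1^{2^N}[1-h_n(v_n)]\,d\tau\le2^N-1-D_n(2^N)+D_n(1)+o(1)=\int_1^{2^N}w_n\,d\tau+o(1)\to0 .
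$$

The integrand on the left is nonnegative. By compactness of the unit ball, (C.4) holds for $H_0=\{x:\|x\|\le1,\ h(x)=1\}$.

*Inductive step.* Assume (C.4) for some $k<d$, and let $H_{k+1}=H_k'$ be given by Lemma C.2. Along any subsequence, take non-cheap times $\tau_n\in[T_{k+1},2^N]$ such that $v_n(\tau_n)\to v\in H_k$. We claim that $v\in H_{k+1}$.

Passing to a further subsequence, assume that $\tau_n\to\tau$ and $z_n(\tau_n)\to z$. By (C.3), (C.4) and the convexity of $H_k$,

$$
z=z^\circ+(\tau-T_k)y\quad\text{with }y\in H_k,\ \|z^\circ\|\le T_k,\qquad\text{and}\qquad\|z\|\ge T_{k+1}-1 .
$$

For large $n$, the time $\tau_n$ lies in stage 2 and has $D_n>0$. Let $\varphi_n$ norm $v_n-\sqrt{\eta_n}\,u_n$ at that time. The failure of (C.1) gives $\varphi_n(u_n)<1-\rho$. So any limit point $\varphi$ norms $v$ and satisfies

$$
\|z\|-\varphi(z)\ge\rho\|z\|\ge3T_k .
$$

If $\varphi$ were identically $1$ on $H_k$, the left side would be at most $2\|z^\circ\|\le2T_k$. Hence it is not, and $v\in H_{k+1}$ by Lemma C.2.

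Such times $\tau_n$ exist, because $T_{k+1}<2^N$, (C.4) holds, and the cheap times have vanishing measure. So $H_{k+1}\neq\varnothing$.

By compactness, the claim has the following consequence. For each $\xi>0$ there is $\xi'>0$ such that, for large $n$, every non-cheap time in $[T_{k+1},2^N]$ with $\operatorname{dist}(v_n,H_k)<\xi'$ has $\operatorname{dist}(v_n,H_{k+1})<\xi$. All other times in that interval have vanishing measure. This proves (C.4) for $k+1$. ∎

### C.3 Conclusion

Consider a retreat that follows a hold. It starts at a time $\tau_0\in(0,B_T/\eta]$. Divide it into consecutive windows, beginning at the first power of two that is at least $\tau_0$. We count the windows completed while $\lambda>\rho$.

By (C.2), we have $\delta\ge\eta/6$ after the first window. A window in which a quota is reached decreases $\log\lambda$ by at least $\eta/(4\rho)$. By Lemma C.3, any other window increases $\log\delta$ by at least $\sqrt\eta/4$. So the count is at most

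$$
n_0=1+\frac{4\rho\log(1/\rho)}{\eta}+\frac{4\log(6/\eta)}{\sqrt\eta}.
$$

Once $\lambda\le\rho$, the inequality $\dot\delta\ge\eta/(4\tau)$ brings $\lambda$ to zero before $\log\tau$ has grown by more than $4\rho/\eta$. Thus the retreat has $\lambda=0$ at all times beyond $\tau_0e^\Lambda$, where

$$
\Lambda=(n_0+2)N+4\rho/\eta .
$$

Every hold ends by time $B_T/\eta$, so $\tau^\sharp\le e^\Lambda B_T/\eta$. Lemma C.1 gives $K_X(\varepsilon)\le2e^\Lambda/\eta+2$. Therefore

$$
\limsup_{\varepsilon\to0}\ \eta\log K_X(\varepsilon)\le4\rho\,\big(N\log(1/\rho)+1\big).
$$

Since $N\le1+d\log_2(4/\rho)$, the right side tends to zero as $\rho\to0$. ∎

## Appendix D. Proofs of Lemma 4.2 and the examples

**Lemma 4.2.** Norming functionals extend from subspaces by the Hahn–Banach theorem. In finite dimension, $(u,u^*)$ is a norming pair of $X$ exactly when $(u^*,u)$ is one of $X^*$. This exchanges the two divergences and leaves the supremum unchanged.

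Any two norming pairs of $X^2$ have the form $((\alpha_iu_i)_i,(\alpha_iu_i^*)_i)$ and $((\beta_iv_i)_i,(\beta_iv_i^*)_i)$. Here $\alpha,\beta$ are nonnegative Euclidean unit vectors, and $(u_i,u_i^*)$, $(v_i,v_i^*)$ are norming pairs of $X$. The two divergences are

$$
1-\langle\alpha,\beta\rangle+\sum_i\alpha_i\beta_i[1-u_i^*(v_i)]\qquad\text{and}\qquad1-\langle\alpha,\beta\rangle+\sum_i\alpha_i\beta_i[1-v_i^*(u_i)] .
$$

Comparing them term by term gives $\Gamma_{X^2}\le\Gamma_X$. The reverse inequality holds because $X$ is a subspace of $X^2$. ∎

**Example 4.8.** In an inner product space, $u^*(v)=v^*(u)$. For $1<p<\infty$, let $g(x)=|x|^p/p$ and

$$
\mathsf d(x,y)=g(y)-g(x)-g'(x)(y-x).
$$

The ratio $\mathsf d(x,y)/\mathsf d(y,x)$ is scale invariant. On the unit circle it is continuous off the diagonal and tends to $1$ at the diagonal. So it is bounded by a constant depending only on $p$.

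For unit vectors in $L_p$, we have $1-u^*(v)=\int\mathsf d(u,v)$. For symmetric matrices of unit Schatten norm, with orthonormal eigenvectors $e_i,e_j'$ and eigenvalues $x_i,y_j$,

$$
1-u^*(v)=1-\operatorname{tr}\big(g'(u)v\big)=\sum_{i,j}\langle e_i,e_j'\rangle^2\,\mathsf d(x_i,y_j).
$$

The scalar bound carries over in both cases. General matrices embed into symmetric ones, isometrically up to scaling, through $Z\mapsto\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. ∎

**Example 4.9.** Constants may depend on $d,p,\theta$. A functional norming $u$ has the form $u^*=u_0^*+\theta\zeta$, where $u_0^*$ norms $u$ in $\ell_p$ and $\zeta$ norms it in $\ell_1$. Decompose $v^*$ likewise, and let

$$
Q=1-v^*(u)\ge\|u\|_p-v_0^*(u).
$$

By Example 4.8, $\|v\|_p-u_0^*(v)\lesssim Q$.

The term $|v_i|-\zeta_iv_i$ vanishes if $u_iv_i>0$ and is at most $2|v_i|$ otherwise. When $u_iv_i\le0$, Hölder's inequality on the other coordinates gives

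$$
v_0^*(u)\le\big(1-|v_i|^p/\|v\|_p^p\big)^{1-1/p}\|u\|_p,
$$

so $|v_i|^p\lesssim Q$. For $s\le1$ we conclude that

$$
1-u^*(v)\lesssim Q+Q^{1/p}\lesssim s^{-(1-1/p)}(Q+s).
$$

Hence $I(\varepsilon)\lesssim\varepsilon^{-(1-1/p)}$, and Theorem 4.3 gives the upper bound.

For the lower bound, let $s=6e\varepsilon$ and $r=s^{1/p}$. In the standard basis, take $v_1=e_1+re_2$ and $v_2=e_1+re_3$. Let

$$
\varphi_1=\nabla\|\cdot\|_p(v_1)+\theta(e_1+e_2-e_3),
$$

and obtain $\varphi_2$ by exchanging the second and third coordinates. The two functionals agree at $v_1+v_2$. Also $\omega\le2r^p=2s$ and $\beta\ge2\theta r$. For small $\varepsilon$, Lemma B.1 applies with $\sigma\asymp s^{1-1/p}$. ∎

**Example 4.10.** Let $g(r)=e^{-1/r^2}$, $u=(1-g(r),r)$ and $v=(1,0)$. Then $1-v^*(u)=g(r)$, while

$$
1-u^*(v)=\frac{rg'(r)-g(r)}{1+rg'(r)-g(r)}\sim\frac{2g(r)}{r^2}\qquad(r\to0).
$$

The ratio is unbounded. ∎

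**Example 4.11.** In the $\ell_1$ plane, take $u=e_1$, $v=e_2$ and $u^*=-v^*=(1,-1)$, and extend the functionals to $X$. The $\ell_\infty$ plane is isometric to the $\ell_1$ plane, and diagonal matrices supply these planes for the two matrix norms. ∎
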